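# Minimax Prediction Rates for Conditional Distributions and Quantiles with Log-Concave Functional α-Mixing Data

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a scalar response and a Hilbert-valued covariate with a log-concave law, for instance a Gaussian one. For smoothness $0<b\le2$ and summable α-mixing coefficients, we determine up to constants the minimax mean squared prediction error for the conditional distribution function. The covariance eigenvalues are assumed to decay regularly, at most exponentially and at least like $j^{-\gamma}$, with $\gamma>1$ if $b\le1$ and $\gamma>3/2$ otherwise. The same rate holds for conditional quantiles when the response density is bounded above and below. It is attained by a local polynomial estimator of growing degree, tuned to the covariate law, and no linear smoother with bounded total absolute weight attains it. For a Brownian covariate and $b=1$, the small ball rate is $(\ln n)^{-1}$, kernel estimators cannot beat $(\ln n)^{-2}$, and the minimax rate is $(\ln n)^{-3}$. The main tool is a Jackson inequality, with an absolute constant, for log-concave measures on a Hilbert ball.

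**Keywords** Functional data · Local polynomial estimation · Minimax rate · Log-concave measure · α-mixing

**Mathematics Subject Classification (2010)** 62G08 · 62G20 · 62C20 · 41A17

## 1 Introduction

Nonparametric rates for functional data are usually expressed through a small ball probability $\Phi(h)$. Under a Hölder condition of order $b\le1$, the kernel estimator has error $O(h^b+\sqrt{\ln n/(n\Phi(h))})$, see [9]. Local linear estimators were proposed in [3] and adapted to conditional quantiles in [19]. Leulmi and Leulmi [15] studied them for α-mixing samples. Their bounds have the same form as the kernel bound, but their simulation, which measures the error on new curves, favours the local linear fit. This raises the question of how much local modelling can gain in prediction.

The lower bounds of [17,7,18] do not answer it. They concern a fixed curve, or assume comparable small ball probabilities at all centres, or take the worst covariate law. The closest results come from operator learning. Approximation under Gaussian measures is studied in [1], general minimax bounds are given in [2], and Liu [16] obtains sharp rates for Lipschitz operators under product measures. We therefore claim no priority for the Lipschitz case with independent data and independent principal scores. Bizeul and Klartag [4] study Lipschitz functions under isotropic log-concave laws in finite dimension. Here the dimension is infinite, and both the scores and the observations may be dependent.

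Our first goal is to show that, for a log-concave covariate and $b\le1$, a local fit of degree $k$ has integrated bias $(h/k)^b$ rather than $h^b$ (see Section 2). This needs no condition on the eigenvalues. Our second goal is to find the minimax risk for $0<b\le2$ under a decay condition on the eigenvalues (see Section 3). Section 4 gives a lower bound for kernel and local linear estimators, and Section 5 gives explicit rates. The proofs are in the last section. We do not treat $b>2$, non-Hilbertian semi-metrics or data-driven tuning, and we claim no improvement in the uniform norm.

Throughout, $\mathscr F$ is a real separable Hilbert space and $B(x,h)$ is a closed ball. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, $[t]$ for the projection of $t$ on $[0,1]$, and $b\wedge1=\min(b,1)$. A semi-metric $\|T(x-x')\|$, with $T$ continuous, linear and Hilbert-valued, is covered by taking $TX$ as the covariate.

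**Definition 1** For a strictly stationary sequence $(Z_i)$, the mixing coefficient $\alpha(j)$ is the supremum of $|P(E\cap E')-P(E)P(E')|$ over $l$, $E\in\sigma(Z_i,i\le l)$ and $E'\in\sigma(Z_i,i\ge l+j)$. We put $\alpha(0)=1$ and $\Theta_n=\sum_{j=0}^{n-1}\alpha(j)$. We write $T_n=O_{a.co.}(u_n)$ if $\sum_nP(|T_n|>Cu_n)<\infty$ for some $C$.

**Definition 2** A probability $\mu$ on $\mathscr F$ is log-concave if
$$\mu(tS+(1-t)S')\ge\mu(S)^t\mu(S')^{1-t}$$
for all compact sets $S,S'$ and $0<t<1$.

Gaussian laws are log-concave. The property is preserved by continuous affine maps, by Gaussian convolution and by conditioning on a convex Borel set. It implies finite second moments. In finite dimension it means that the law has a log-concave density on its affine hull [5].

## 2 Model and bias–variance bound

Let $(X_i,Y_i)$ be a strictly stationary sequence in $\mathscr F\times\mathbb R$, distributed as $(X,Y)$. Let $\mu$ be the law of $X$ and $F^x(y)=P(Y\le y\mid X=x)$.

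Fix centres $z_1,\dots,z_M$, a bandwidth $h$, a degree $k\ge1$ and a penalty $0<\eta\le1$. The cell $V_c$ consists of the points of $B(z_c,h)$ whose nearest centre is $z_c$, ties going to the smallest index. Each cell is convex. Put $\delta=1-\mu(\bigcup_cV_c)$ and
$$\phi(u)=(1,u,u^{\otimes2},\dots,u^{\otimes k}),\qquad \phi_c(x)=\phi((x-z_c)/h).$$
These vectors lie in the Hilbert sum of the tensor powers of $\mathscr F$. For a loss $\ell$, let
$$\widehat w_c=\arg\min_w\sum_{i\le n:\,X_i\in V_c}\Big\{\ell\big(Y_i,\langle w,\phi_c(X_i)\rangle\big)+\eta\|w\|^2\Big\},\tag{1}$$
with $\widehat w_c=0$ for an empty cell. Set $\widehat m(x)=[\langle\widehat w_c,\phi_c(x)\rangle]$ on $V_c$, and $\widehat m=0$ outside the cells.

The loss $\ell(Y,t)=(1_{\{Y\le y\}}-t)^2$ defines the estimator $\widehat F^x(y)$ of $m(x)=F^x(y)$. Since $\langle\phi(u),\phi(u')\rangle=\sum_{j\le k}\langle u,u'\rangle^j$, its computation uses only inner products of curves. A penalty of the same kind is used in [10] for pointwise estimation of very smooth functions.

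For $b\le1$, let $\mathcal C^b$ be the class of functions with $|f(x)-f(x')|\le\|x-x'\|^b$. For $1<b\le2$, it is the class of differentiable functions with $\|\nabla f\|\le1$ and $\|\nabla f(x)-\nabla f(x')\|\le\|x-x'\|^{b-1}$. We use the following conditions.

**(H1)** The law $\mu$ is log-concave and is not a point mass.

**(H2)** For every $y$, the function $x\mapsto F^x(y)$ belongs to $\mathcal C^b$.

There is no condition on joint small ball probabilities or on smoothness in $y$.

**Theorem 1** *Assume (H1) and (H2), with $b\le1$ and $h\le1$. Then, with an absolute constant $C$,*
$$\sup_yE\|\widehat F(y)-F(y)\|_\mu^2\le C\Big\{\Big(\frac hk\Big)^{2b}+\eta e^{4k}+\delta+\frac{k^3M\Theta_n}{\eta^4n}\Big\}.$$

The number $M$ plays the role of $1/\Phi(h)$. The bias term comes from the next result.

**Theorem 2** *Let $\nu$ be a log-concave probability on $B(z,h)$. Suppose either that $r=1$ and $f$ is $L$-Lipschitz, or that $r=2$ and $f$ is of class $C^2$ with $\|\nabla^2f\|_{HS}\le L$. Let $T$ be the Taylor polynomial of $f$ at $z$ of degree $r-1$. For every $k\ge1$ there is $w$ with $\|w\|\le e^kLh^r$ and*
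$$\big\|f-T-\langle w,\phi((\cdot-z)/h)\rangle\big\|_\nu\le CL(h/k)^r,$$
*where $C$ is an absolute constant.*

In the uniform norm, the constant in Jackson's theorem grows with the dimension [20]. Log-concavity cannot simply be dropped either. The unit ball of $\mathbb R^J$ contains $2^J$ points at mutual distance at least $1/2$. Every labelling of them by $\pm1/4$ is 1-Lipschitz, while polynomials of degree $k$ span at most $(J+1)^k$ dimensions.

These theorems rest on two lemmas, proved in the Appendix. The first is due to Klartag and Putterman [12], and we include its proof for completeness. The second adapts the stability argument of [21].

**Lemma 1** *Let $\nu$ be log-concave with bounded support in $\mathbb R^J$, and let $g$ be bounded and nonzero in $L^2(\nu)$. Let $\varphi_t$ be the $N(0,t\,\mathrm{Id})$ density, $p_t=\nu*\varphi_t$ and $g_t=((g\nu)*\varphi_t)/p_t$. Then $\theta(t)=\int g_t^2p_t$ is log-convex on $(0,\infty)$, and $\theta'(t)=-\int\|\nabla g_t\|^2p_t$.*

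**Lemma 2** *Let $R\ge1$. Suppose that each cell of positive mass has a vector $w_c^*$ with $\|w_c^*\|\le R$ and*
$$E\big((m(X)-\langle w_c^*,\phi_c(X)\rangle)^2\mid X\in V_c\big)\le\varepsilon^2.$$
*Then there is a Hilbert-valued function $\xi$, with $\|\xi\|\le1$ and $E\xi(X,Y)=0$, whose sample mean $\bar\xi_n$ satisfies*
$$\|\widehat m-m\|_\mu^2\le C\big\{\varepsilon^2+\eta R^2+\delta+k^3M\eta^{-4}\|\bar\xi_n\|^2\big\}.$$
*Moreover, $E\|\bar\xi_n\|^2\le C\Theta_n/n$. If $\alpha(j)=O(j^{-a})$ with $1<a<2$, then $E\|\bar\xi_n\|^4=O(n^{-a})$, uniformly in $\xi$.*

## 3 Minimax rates

Let $\bar x=EX$. Let $\lambda_1\ge\lambda_2\ge\cdots$ and $e_1,e_2,\dots$ be the eigenvalues and eigenvectors of the covariance operator. Put
$$D(s)=\#\{j:\lambda_j>s\},\qquad I(s)=\frac12\sum_{j\le D(s)}\ln\frac{\lambda_j}s.$$
These are the quantities of Gaussian rate-distortion theory. For real $n>1$, define
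$$I(s_n)=\ln n,\qquad D_n=D(s_n),\qquad \rho_n=\frac{s_n^{\,b}}{D_n^{\,b\wedge1}}.\tag{2}$$

### 3.1 The conditional distribution

We add two conditions, with a fixed $A\ge1$.

**(H3)** For all $i\le j$, we have $e^{-Aj}\le\lambda_j\le A(i/j)^\gamma\lambda_i$. Here $\gamma>1$ if $b\le1$, and $\gamma>3/2$ if $b>1$.

**(H4)** $\sum_{j\ge1}\alpha(j)\le A$.

Condition (H3) covers polynomial decay of order $\gamma$, stretched exponential decay and exponential decay. It requires no gaps between eigenvalues.

**Theorem 3** *Let $0<b\le2$, and fix $\mu$ satisfying (H1) and (H3). Let $\mathcal P$ be the set of stationary sequences with covariate law $\mu$ that satisfy (H2) and (H4). For all large $n$,*
$$c\rho_n\le\inf_{\widetilde F}\ \sup_{\mathcal P}\ \sup_yE\|\widetilde F(y)-F(y)\|_\mu^2\le C\rho_n,$$
*where $c,C>0$ depend only on $b,A,\gamma$. The infimum is over all estimators, including those that know $\mu$. The upper bound is attained by the estimator (1), applied to rescaled principal scores when $b>1$.*

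Thus the order of the risk depends on the covariate law only through its eigenvalues. The theorem follows from Lemma 2 and the next two propositions, with $N=n$.

**Proposition 1** *Under (H1)–(H3), for every large $N$ there is a tuning of (1), depending only on $\mu,b,N$, for which*
$$\|\widehat m-m\|_\mu^2\le C\rho_N\big(1+N\|\bar\xi_n\|^2\big).$$

**Proposition 2** *Assume (H1), $n\ge2$ and $s_n\le1$. Over independent samples satisfying (H2), every estimator of $x\mapsto F^x(1/2)$ has maximal risk at least $c\rho_n$.*

The centres in Proposition 1 are supplied by the following lemma.

**Lemma 3** *Let $K\ge1$ and $s>0$. Let $(U',U'')$ be log-concave in $\mathbb R^D\times\ell^2$, with $\mathrm{Cov}(U')=\Gamma$ and $E\|U''\|^2\le KsD$. Then a set of probability at least $1-e^{-KD}$ is covered by at most $e^{C_KD}\det(\mathrm{Id}+\Gamma/s)^{1/2}$ balls of radius $C_K\sqrt{sD}$, where $C_K$ depends only on $K$.*

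**Remark 1** Let $h_n$ be the infimum of the radii at which $n$ balls can cover half the mass of $\mu$. This is the scale of the small ball theory. Under (H1) and (H3) we have $h_n^2\asymp s_nD_n$, by the covering in the proof of Proposition 1 and by (9) below. For $b\le1$, the minimax risk is therefore of order $(h_n/D_n)^{2b}$, and $D_n\to\infty$.

### 3.2 The conditional quantile

Fix $\tau,\kappa\in(0,1)$, and let $q_\tau(x)$ be the conditional quantile of order $\tau$. Define $\widehat q_\tau$ by (1) with $\ell(Y,t)=(t-Y)(1_{\{Y\le t\}}-\tau)$. We replace (H2) by the following condition.

**(H2′)** The response lies in $[0,1]$, its conditional density there lies between $\kappa$ and $1/\kappa$, and $q_\tau\in\mathcal C^b$.

**Theorem 4** *With (H2′) in place of (H2), Theorems 1 and 3, Lemma 2 and Propositions 1 and 2 hold for $m=q_\tau$ and $\widehat m=\widehat q_\tau$. The constants may also depend on $\tau$ and $\kappa$.*

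The proofs in the Appendix treat both targets together.

## 4 Kernel and local linear estimators

Consider a linear smoother $\widetilde F^x(1/2)=\sum_iW_i(x)\psi(Y_i)$. The function $\psi:\mathbb R\to[0,1]$ is deterministic, and the weights depend on $x,X_1,\dots,X_n$ but not on the responses.

**Theorem 5** *Assume (H1), $0<b\le2$, $n\ge2$ and $s_n\le1$. Let $X,X_1,\dots,X_n$ be independent with law $\mu$. Suppose that $P(\sum_i|W_i(X)|\le\Lambda)\ge1/2$ for some $\Lambda\ge1$. Then the maximal risk of the smoother, over independent samples satisfying (H2), is at least*
$$c\Big(\frac{s_n}{\ln(2\Lambda)}\Big)^b.$$

Kernel and nearest neighbour estimators with nonnegative weights have $\Lambda=1$. Under (H3), they miss the minimax rate by a factor of order at least $D_n^{b\wedge1}$, whichever semi-metric defines their weights.

The local linear estimator of [19,15] has weights
$$W_i=\pi_i\{1-\bar\beta(\beta_i-\bar\beta)/\sigma_\beta^2\}.$$
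Here the $\pi_i$ are the normalised kernel weights, and $\bar\beta,\sigma_\beta$ are the corresponding mean and standard deviation of the locating values $\beta_i=\beta(X_i,x)$. Hence $\sum_i|W_i|\le1+|\bar\beta|/\sigma_\beta$. Under (H3), this estimator is also suboptimal whenever $|\bar\beta|/\sigma_\beta$ is at most a fixed power of $D_n$ with probability at least $1/2$.

## 5 Examples

If $\lambda_j\asymp j^{-\gamma}$, then $I(s)\asymp D(s)\asymp s^{-1/\gamma}$. If $\lambda_j\asymp e^{-\vartheta j}$, then $I(s)=\ln^2(1/s)/(4\vartheta)+O(\ln(1/s))$, so $\ln(1/s_n)=2\sqrt{\vartheta\ln n}+O(1)$.

**Table 1** Orders of the squared error under (H1)–(H4), with $u_n=\exp(-2b\sqrt{\vartheta\ln n})$.

| Eigenvalues | Small ball scale $h_n^{2b}$ | Lower bound for bounded $\Lambda$ | Minimax risk |
|---|---|---|---|
| $j^{-\gamma}$ | $(\ln n)^{-b\gamma+b}$ | $(\ln n)^{-b\gamma}$ | $(\ln n)^{-b\gamma-(b\wedge1)}$ |
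| $e^{-\vartheta j}$ | $(\ln n)^{b/2}u_n$ | $u_n$ | $(\ln n)^{-(b\wedge1)/2}u_n$ |

Brownian motion in $L^2[0,1]$ has $\gamma=2$. For polynomial eigenvalues, the mixing condition can be weakened or the mode of convergence strengthened.

**Corollary 1** *Assume (H1) and (H2) or (H2′). Suppose that $\lambda_j\asymp j^{-\gamma}$, with $\gamma$ as in (H3), and that $\alpha(j)=O(j^{-a})$. For every $a>0$, a suitable tuning gives $E\|\widehat m-m\|_\mu^2=O((\ln n)^{-b\gamma-(b\wedge1)})$. If $a>1$, it also gives*
$$\|\widehat m-m\|_\mu^2=O_{a.co.}\big((\ln n)^{-b\gamma-(b\wedge1)}\big).$$

**Proof.** Use Proposition 1 with $N=n^t$, so that $\rho_N\asymp\rho_n$. For $0<t<a\wedge1$, we have $N\Theta_n/n\to0$. If $a>1$, we may assume $a<2$ and take $t<(a-1)/2$. Then $P(N\|\bar\xi_n\|^2>1)=O(n^{2t-a})$, which is summable. ∎

## 6 Appendix

The constants $c,C$ may change from line to line. We use Dudley's entropy bound, Gaussian concentration and Anderson's inequality [13], together with four further results.

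**(F1)** [6] If a probability on $\mathbb R^J$ is proportional to $e^{-\|x-z\|^2/2t}\nu(dx)$ with $\nu$ log-concave, then $\mathrm{Var}f\le tE\|\nabla f\|^2$ under it.

**(F2)** [8] Let $V,V'$ be Hilbert-valued, of norm at most 1, and measurable for two σ-fields with mixing coefficient $\alpha$. Then $|E\langle V,V'\rangle-\langle EV,EV'\rangle|\le C\alpha$.

**(F3)** (Slicing theorem [11]) A log-concave density on $\mathbb R^D$ with covariance $\Gamma$ is bounded by $C^D(\det\Gamma)^{-1/2}$.

**(F4)** [22,14] Suppose that, on a subset of $\mathbb R^D$, a function $f$ and a vector field $G$ satisfy
$$|f(u')-f(u)-\langle G(u),u'-u\rangle|\le L\|u-u'\|^2,\qquad\|G(u)-G(u')\|\le L\|u-u'\|.$$
Then $f$ has an extension to $\mathbb R^D$ whose gradient extends $G$ and is $CL$-Lipschitz.

The constants in (F2)–(F4) are absolute.

**Proof of Lemma 1.** We omit the index $t$. The function $\chi=\ln p$ is concave. The spatial derivatives of $g$ and of $\chi+\|\cdot\|^2/2t$ are, up to powers of $t$, joint cumulants of bounded variables. Also, $p$ has Gaussian tails. This justifies the differentiations and integrations by parts below.

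Put $\mathcal L=\Delta+\langle\nabla\chi,\nabla\rangle$, and recall that $\partial_tp=\frac12\Delta p$. If $\partial_tu=\frac12\Delta u+\langle\nabla\chi,\nabla u\rangle+v$, then
$$\frac d{dt}\int u^2p=\int\big(2u\mathcal Lu+\|\nabla u\|^2+2uv\big)p=\int\big(2uv-\|\nabla u\|^2\big)p.$$
This applies to $u=g$ with $v=0$, which gives $\theta'$. It also applies to $u=\partial_ig$ with $v=\langle\nabla\partial_i\chi,\nabla g\rangle$. By concavity of $\chi$ and Bochner's identity,
$$\begin{aligned}\theta''&=\int\big(\|\nabla^2g\|_{HS}^2-2\langle\nabla^2\chi\,\nabla g,\nabla g\rangle\big)p\\&\ge\int\big(\|\nabla^2g\|_{HS}^2-\langle\nabla^2\chi\,\nabla g,\nabla g\rangle\big)p=\int(\mathcal Lg)^2p.\end{aligned}$$
Thus $(\theta')^2=(\int g\,\mathcal Lg\,p)^2\le\theta\theta''$. Finally, $\theta>0$ because Gaussian convolution is injective. ∎

**Proof of Theorem 2.** We may take $z=0$, $h=L=1$ and $T=0$. Then $|f|\le1$ on the unit ball, and also $\|\nabla f\|\le1$ there if $r=2$. If $\Pi_J$ is the projection on the first $J$ vectors of a basis, then $f\circ\Pi_J\to f$ in $L^2(\nu)$. So it suffices to work in $\mathbb R^J$, with constants independent of $J$. Let $X$ have law $\nu$.

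*Step 1: duality.* The distance from $f$ to $\{\langle w,\phi\rangle:\|w\|\le e^k\}$ equals
$$\sup_g\big\{E(fg)-e^k\|E(g\phi)\|\big\},$$
over bounded $g$ with $\|g\|_\nu\le1$. The expression is nonpositive if $\|E(g\phi)\|\ge e^{-k}$. It remains to prove $E(fg)\le Ck^{-r}$ when $g\ne0$ and $\|E(g\phi)\|\le e^{-k}$.

*Step 2: Gaussian noise makes $g$ small.* Put $s=40/k$ and $\bar x=EX$. Jensen's inequality gives $p_s(y)\ge e^{-1/2s}\varphi_s(y-\bar x)$. Moreover,
$$\int\frac{\varphi_s(y-x)\varphi_s(y-x')}{\varphi_s(y-\bar x)}dy=e^{\langle x-\bar x,x'-\bar x\rangle/s}.$$
Therefore
$$\theta(s)\le e^{1/2s}\sum_{j\ge0}\frac{\|E(g(X)(X-\bar x)^{\otimes j})\|^2}{j!\,s^j}.$$
Expanding the tensor power shows that the norm is at most $2^je^{-k}$ for $j\le k$, and at most $2^j$ for every $j$. Since $\sum_{j>k}(4/s)^j/j!\le e^{-k+4e/s}$, we get
$$\theta(s)\le e^{k/80}\big(e^{-2k+k/10}+e^{-k+ek/10}\big)\le e^{-k/4}.$$
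As $\theta\le1$, Lemma 1 carries this bound to smaller noise levels:
$$\theta(t)\le\theta(s)^{t/s}\le e^{-k^2t/160},\qquad0<t\le s.\tag{3}$$

*Step 3: telescoping.* Let $(B_t)$ be an independent Brownian motion. Let $E_t$ denote conditional expectation given $\mathcal G_t=\sigma(X+B_u,u\ge t)$. The conditional law of $X$ given $\mathcal G_t$ has the form in (F1).

Put $G_t=0$ if $r=1$, and $G_t=E_t\nabla f(X)$ if $r=2$. Define
$$P_t=E_tf(X)+\langle G_t,X-E_tX\rangle.$$
For $r=2$, applying (F1) to each partial derivative gives $\|\nabla f(X)-G_t\|_2\le\sqrt t$. In both cases, (F1) then gives $\|f(X)-P_t\|_2\le t^{r/2}$.

We have $E_t(g(X)(X-E_tX))=t\nabla g_t(X+B_t)$. Convexity of $\theta$ gives $-\theta'(t)\le2\theta(t/2)/t$. Hence, for $\mathcal G_t$-measurable $u$ and $v$,
$$\big|E\big((u+\langle v,X-E_tX\rangle)g(X)\big)\big|\le\big(\|u\|_2+\sqrt{2t}\,\|v\|_2\big)\theta(t/2)^{1/2}.\tag{4}$$
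The difference $P_t-P_{2t}$ has this form, with $u=E_t(f(X)-P_{2t})$ and $v=G_t-G_{2t}$. Both $\|u\|_2$ and $\sqrt{2t}\|v\|_2$ are at most $(2t)^{r/2}$.

With $t_i=2^{-i}s$, write $f(X)=P_s+\sum_{i\ge1}(P_{t_i}-P_{2t_i})$ in $L^2$. By (3) and (4),
$$E(fg)\le Ce^{-k/16}+C\sum_{i\ge1}t_i^{r/2}e^{-k^2t_i/640}\le Ck^{-r}.\qquad∎$$

**Proof of Lemma 2.** For either loss and every real $t$,
$$c([t]-m(x))^2\le E\big(\ell(Y,t)-\ell(Y,m(x))\mid X=x\big)\le C(t-m(x))^2.\tag{5}$$
Indeed, the middle term is $(t-m(x))^2$ for the square loss and $\int_{m(x)}^t(F^x(u)-\tau)du$ for the quantile loss.

Let $\mu_c=\mu(V_c)$, and let $\widehat\mu_c$ be its empirical version. Cells of zero mass can be ignored. Let $w_c$ minimise
$$E\big(\ell(Y,\langle w,\phi_c(X)\rangle)\mid X\in V_c\big)+\eta\|w\|^2.$$
Comparison with $0$ gives $\eta\|w_c\|^2\le1$. Comparison with $w_c^*$ and (5) show that $[\langle w_c,\phi_c\rangle]$ has conditional squared error at most $C(\varepsilon^2+\eta R^2)$.

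Write $\ell'$ for the right derivative in $t$, and put
$$\zeta_c=1_{V_c}(X)\big\{\ell'(Y,\langle w_c,\phi_c(X)\rangle)\phi_c(X)+2\eta w_c\big\}.$$
The population criterion is differentiable, so $E\zeta_c=0$. At most one $\zeta_c$ is nonzero, and $\|\phi_c\|^2\le k+1$ on $V_c$. The centred vector $(\zeta_c,1_{V_c}(X)-\mu_c)_c$ therefore has norm at most $Ck/\sqrt\eta$. Let $\xi$ be this vector divided by that bound.

After division by $n$, the criterion (1) is $2\eta\widehat\mu_c$-strongly convex. The sample mean $\bar\zeta_c$ is a subgradient at $w_c$. Hence $2\eta\widehat\mu_c\|\widehat w_c-w_c\|\le\|\bar\zeta_c\|$. Considering separately $\widehat\mu_c\ge\mu_c/2$ and $\widehat\mu_c<\mu_c/2$, we obtain
$$\int_{V_c}(\widehat m-[\langle w_c,\phi_c\rangle])^2d\mu\le\frac1{\mu_c}\Big\{\frac{k+1}{\eta^2}\|\bar\zeta_c\|^2+4(\widehat\mu_c-\mu_c)^2\Big\}.$$
Sum over the cells with $\mu_c\ge\eta/M$. The rest of the space has mass at most $\eta+\delta$. This proves the first assertion.

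The second moment bound follows from (F2). For the fourth moment, write $\xi_i=\xi(X_i,Y_i)$. Testing against Hilbert–Schmidt operators in (F2) gives $\|E(\xi_i\otimes\xi_j)\|\le C\alpha(|i-j|)$.

Expand $\|\sum_i\xi_i\|^4$, order the four indices of each term, and apply (F2) at the largest of the three gaps. At an outer gap, one factor is centred. At the middle gap, the term is an inner product in $\mathbb R$ or in the tensor square. The product of the means is then at most $C$ times the product of the mixing coefficients of the outer gaps. Thus
$$E\Big\|\sum_{i\le n}\xi_i\Big\|^4\le Cn\sum_{j<n}(j+1)^2\alpha(j)+Cn^2\Theta_n^2=O(n^{4-a}).\qquad∎$$

**Proof of Theorem 1.** Put $t=h/k$ and $m^*(x)=\inf_{x'}\{m(x')+t^{b-1}\|x-x'\|\}$. This function takes values in $[0,1]$, is $t^{b-1}$-Lipschitz, and satisfies $|m-m^*|\le t^b$. The law $\mu(\cdot\mid V_c)$ is log-concave because $V_c$ is convex. Theorem 2 gives the hypothesis of Lemma 2 with $\varepsilon=Ct^b$ and $R=1+ke^k\le e^{2k}$. ∎

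**Proof of Lemma 3.** *The first block.* Let $Z$ be an independent standard Gaussian vector in $\mathbb R^D$. Let $p$ be the density of $U'+\sqrt sZ$, with maximum $p_*$ at $y_*$. The inequality $\sqrt{p(y)p_*}\le p((y+y_*)/2)$ gives $\int\sqrt{pp_*}\le2^D$. Hence the set $S=\{p\ge e^{-(2K+6)D}p_*\}$ satisfies
$$P(U'+\sqrt sZ\notin S)\le2^De^{-(K+3)D}\le e^{-KD}/4.$$
Since Gaussians maximise entropy, $p_*\ge\det(2\pi e(\Gamma+s\,\mathrm{Id}))^{-1/2}$. Also, $\mathrm{vol}(S)\le e^{(2K+6)D}/p_*$.

Call $u$ good if $P(u+\sqrt sZ\in S)\ge3/4$. By Markov's inequality, $U'$ is good with probability at least $1-e^{-KD}$. For a good $u$, the set $S\cap B(u,2\sqrt{sD})$ has $N(u,s\,\mathrm{Id})$-mass at least $1/2$. Its volume is thus at least $(2\pi s)^{D/2}/2$.

Take a maximal family of good points at mutual distances greater than $4\sqrt{sD}$. It has at most $e^{(2K+8)D}\det(\mathrm{Id}+\Gamma/s)^{1/2}$ members, and the balls of radius $4\sqrt{sD}$ around them cover the good points.

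*The second block.* Put $t=\sqrt{KsD}$. Choose a finite-dimensional projection $V$ of $U''$ with $P(\|U''-V\|>t)\le e^{-KD}$. Let $V'$ be an independent copy of $V$.

Let $G$ be a matrix with $D$ rows and independent $N(0,1/D)$ entries. If $\|v\|>Rt$, then $P(\|Gv\|\le8t)\le(14/R)^D$. By Markov's inequality, we can fix $G$ so that $E\|GV\|^2\le3t^2$ and
$$P\big(\|V-V'\|>Rt,\ \|G(V-V')\|\le8t\big)\le3(14/R)^D.\tag{6}$$

Apply the first part to $GV$, with $Ks$ in place of $s$. The determinant is at most $4^D$ by the arithmetic–geometric mean inequality. We obtain $M_1\le e^{(2K+9)D}$ disjoint sets $S_i$, with $P(V\in\bigcup_iS_i)\ge1-e^{-KD}$ and $\mathrm{diam}(GS_i)\le8t$. Discard those of probability less than $e^{-KD}/M_1$. In each remaining set, choose $v_i$ such that
$$P(V\in S_i,\ \|V-v_i\|>Rt)\le\frac{P(V,V'\in S_i,\ \|V-V'\|>Rt)}{P(V\in S_i)}.$$
By (6), these probabilities sum to at most $3M_1e^{KD}(14/R)^D$. This is at most $e^{-KD}$ for a suitable $R$ depending only on $K$.

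The product of the two coverings misses mass at most $5e^{-KD}$. Replacing $K$ by $K+2$ finishes the proof. ∎

**Proof of Proposition 1.** *Step 1: tuning.* Put $s=Hs_N$, with a constant $H>1$ fixed below, and let $k=D=D(s)$. As $N\to\infty$, we have $D\to\infty$ and $sD\to0$. Since $\lambda_{D+1}\le s$, (H3) gives
$$s\ge e^{-2AD},\qquad\lambda_j\le As(2D/j)^\gamma\quad(j>D).\tag{7}$$
In particular, $D_N\le2(AH)^{1/\gamma}D$. So $\rho=s^bD^{-(b\wedge1)}$ satisfies $e^{-(4A+1)D}\le\rho\le C\rho_N$.

Let $\omega_j=\min\{1,(D/j)^{\gamma'}\}$. Here $\gamma'=0$ if $b\le1$, and $1/2<\gamma'<\gamma-1$ otherwise. We apply (1) to the covariate
$$U=\big(\omega_j^{-1/2}\langle X-\bar x,e_j\rangle\big)_j.$$
By (7), $\sum_{j>D}\lambda_j/\omega_j\le KsD$ for some $K\ge4A+7$ that does not depend on $H$. Thus $U\in\ell^2$ almost surely. Its law is log-concave, since $X$ is the image of $U$ under a continuous injective affine map.

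Lemma 3 gives centres with
$$h=C_1\sqrt{sD},\qquad M\le e^{I(s)+C_1D},\qquad\delta\le e^{-KD},$$
where $C_1$ depends only on $K$. Take $\eta=e^{-KD}$ and $\ln H=2(C_1+5K+3)$. Since $\ln N-I(s)\ge\frac12D\ln H$, we get
$$\delta\le\rho,\qquad\eta e^{6D}\le\rho,\qquad k^3M\eta^{-4}\le Ne^{-KD}\le N\rho.$$
By Lemma 2, it remains to find approximations with $\varepsilon^2\le C\rho$ and $R\le e^{3D}$.

*Step 2: approximation.* Put $t=\sqrt{s/D}$, so that $h/k=C_1t$. For $b\le1$, the proof of Theorem 1 gives what is needed.

Let $b>1$. For $x\in\mathbb R^J$, put $f(x)=m(\bar x+\sum_{j\le J}x_je_j)$, and let $\Omega=\mathrm{diag}(\omega_1,\dots,\omega_J)$. On each cell, $f(\Omega^{1/2}\Pi_JU)\to m(X)$ in $L^2$ as $J\to\infty$. It therefore suffices to approximate $u\mapsto f(\Omega^{1/2}u)$ with bounds independent of $J$.

For a standard Gaussian vector $Z$, put
$$f^\circ(x)=Ef(x+t\Omega Z),\qquad Q=\nabla f(x+t\Omega Z)-\nabla f(x).$$
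Since $\sum_j\omega_j^2\le CD$, we have $E\|Q\|^2\le Cs^{b-1}$. Moreover, $\nabla f^\circ-\nabla f=EQ$, and Gaussian integration by parts gives $(\nabla^2f^\circ)\Omega=t^{-1}E(QZ^\top)$. The Hessian is symmetric and $2\omega_i\omega_j\le\omega_i^2+\omega_j^2$. Together with Bessel's inequality, this yields
$$\|\Omega^{1/2}(\nabla^2f^\circ)\Omega^{1/2}\|_{HS}\le\|(\nabla^2f^\circ)\Omega\|_{HS}\le Cs^{(b-1)/2}/t.$$

Apply Theorem 2 to $(f-f^\circ)(\Omega^{1/2}\cdot)$ with $r=1$, and to $f^\circ(\Omega^{1/2}\cdot)$ with $r=2$. The total error is at most $Cs^{(b-1)/2}t=C\sqrt\rho$. Including the Taylor terms, the coefficient norm is at most $2+CD^{3/2}e^D$. This is at most $e^{3D}$ for large $N$. ∎

**Proof of Proposition 2.** *Step 1: the submodels.* Put $D=D_n$, $\sigma=c_0\sqrt{s_n}$ and $u(x)=(\langle x-\bar x,e_j\rangle/\sigma)_{j\le D}$. By (2) and (F3), for a small absolute constant $c_0\le1$, the density $p$ of $u(X)$ satisfies
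$$\|p\|_\infty\le n^{-1}(10\sqrt{2\pi})^{-D}.\tag{8}$$
A ball of radius $\sqrt D$ has volume at most $(2\pi e)^{D/2}$. Hence, for any points $u_1,\dots,u_n$,
$$P\big(\min_i\|u(X)-u_i\|\le\sqrt D\big)\le1/6.\tag{9}$$

Let $\mathcal V=\{v\in\mathcal C^b:|v|\le v_0\}$, for a small constant $v_0$. For the distribution function, we use
$$F^x(y)=y+2v(x)\min(y,1-y),\qquad0\le y\le1.\tag{10}$$
For the quantile, we set $q_\tau=\tau+v$ and use the density equal to $\tau/q_\tau(x)$ on $[0,q_\tau(x)]$ and to $(1-\tau)/(1-q_\tau(x))$ on $(q_\tau(x),1]$. These models satisfy (H2) and (H2′) respectively, and their densities are at most 2. In both cases, the task is to estimate $v$.

*Step 2: a Gaussian field.* Let $W$ be the centred smooth Gaussian field on $\mathbb R^D$ with covariance $e^{-\|u-u'\|^2/2}$. As an element of $L^2(\mu)$, $W\circ u$ has covariance eigenvalues $\nu_j$ with sum 1. By (8) and Schur's test, $\nu_j\le1/(10n)$. Therefore
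$$Ee^{-5n\|W\circ u\|_\mu^2}=\prod_j(1+10n\nu_j)^{-1/2}\le2^{-5n}.$$
Anderson's inequality now gives, for every $f\in L^2(\mu)$,
$$P(\|W\circ u-f\|_\mu\le1/2)\le e^{5n/4}2^{-5n}\le e^{-2n}.\tag{11}$$

*Step 3: a modification with bounded derivatives.* Let
$$\mathcal M(u)=\sup_{\|u'-u\|\le1}\ \sup_{\|e\|=1}\ \max_{0\le j\le2}|\partial_e^jW(u')|.$$
The spectral measure of $W$ is standard Gaussian. So each process $(u',e)\mapsto\partial_e^jW(u')$ has bounded variance and is Lipschitz in $L^2$, with absolute constants. Dudley's bound gives $E\mathcal M(u)\le C\sqrt D$. Gaussian concentration then gives $P(\mathcal M(u)>K\sqrt D)\le e^{-cK^2D}$ for large $K$.

On $S=\{\mathcal M\le K\sqrt D\}$, prescribe the value $W$ and the gradient $\nabla W$. At the points at distance at least 1 from $S$, prescribe zero value and zero gradient. The conditions of (F4) hold with $L=3K\sqrt D$. For pairs at distance less than 1 this follows from Taylor's formula, and for the other pairs from the bounds on $W$ and $\nabla W$.

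Every point lies within distance 1 of a prescribed point. So the extension $\widetilde W$, its gradient and the Lipschitz constant of its gradient are all bounded by $CK\sqrt D$. Since $\widetilde W=W$ on $S$,
$$\|(W-\widetilde W)\circ u\|_\mu^2\le\int_{S^c}(|W|+CK\sqrt D)^2p.$$
The right side has expectation at most $CK^2De^{-cK^2D}$. If $b\le1$, we also truncate $\widetilde W$ at $\pm K$. Both errors tend to zero in mean square as $K\to\infty$, uniformly in $D$. Fix an absolute $K$ for which the total mean squared error is at most $1/400$.

Put $\varepsilon=c_1\sqrt{\rho_n}$. For small $c_1$, the function $\varepsilon\widetilde W\circ u$ belongs to $\mathcal V$:

- If $b\le1$, it is bounded by $C\varepsilon$. Its increments are at most $C\varepsilon\min(1,\sqrt D\|x-x'\|/\sigma)\le Cc_1\|x-x'\|^b$.
- If $b>1$, it and its gradient are bounded by $Cc_1$. The increments of its gradient are at most $Cc_1\sigma^{b-1}\min(1,\|x-x'\|/\sigma)\le Cc_1\|x-x'\|^{b-1}$.

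By Markov's inequality, $\varepsilon W\circ u$ is within $\varepsilon/10$ of $\mathcal V$ with probability at least $3/4$. Using a countable $L^2(\mu)$-dense subset of $\mathcal V$, choose $v\in\mathcal V$ measurably in $W$ so that
$$P(\|v-\varepsilon W\circ u\|_\mu\le\varepsilon/4)\ge3/4.$$

*Step 4: conclusion.* Draw $W$, and then draw the sample from the model with this $v$. The joint law has density at most $2^n$ with respect to the law in which the responses are uniform on $[0,1]$ and independent of everything else. Under the latter law, any estimator $\widehat v$ is independent of $W$. By (11),
$$P(\|\widehat v-\varepsilon W\circ u\|_\mu\le\varepsilon/2)\le2^ne^{-2n}<1/2.$$
Thus $\|\widehat v-v\|_\mu\ge\varepsilon/4$ with probability at least $1/4$. The Bayes risk, and hence the maximal risk, is at least $\varepsilon^2/64$. ∎

**Proof of Theorem 5.** Keep $D,\sigma,u$ and the model (10). We have $E(\psi(Y)\mid X)=\psi_0+\psi_1v(X)$, where $\psi_0,\psi_1$ do not depend on $v$ and $|\psi_1|\le1$. By Jensen's inequality, the average of the risks at $v$ and $-v$ is at least
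$$E\Big(v(X)-\psi_1\sum_jW_j(X)v(X_j)\Big)^2.$$

For $w\in\mathbb R^D$, take for $v$ the real and imaginary parts of $c\sigma^b(1+\|w\|)^{-b}e^{\mathrm i\langle w,u(x)\rangle}$. Both belong to $\mathcal V$ for small $c$. The maximal risk is therefore at least $c\sigma^{2b}(1+\|w\|)^{-2b}E|\Delta(w)|^2$, where
$$\Delta(w)=1-\psi_1\sum_jW_j(X)e^{\mathrm i\langle w,u(X_j)-u(X)\rangle}.$$

Average over an independent $w\sim N(0,(L/D)\mathrm{Id})$, with $L=2\ln(2\Lambda)$. By (9), with probability at least $1/3$ we have both $\sum_j|W_j(X)|\le\Lambda$ and $\min_j\|u(X_j)-u(X)\|>\sqrt D$. On this event,
$$|E_w\Delta(w)|\ge1-\Lambda e^{-L/2}=1/2.$$
The Cauchy–Schwarz inequality gives, on the same event,
$$E_w\frac{|\Delta(w)|^2}{(1+\|w\|)^{2b}}\ge\frac1{4E_w(1+\|w\|)^{2b}}\ge cL^{-b}.$$
Since $\sigma^2=c_0^2s_n$, the result follows. ∎
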